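\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restate}[2]{\par\noindent\textbf{#1 \ref{#2}. }\itshape}{\par\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\w}{\bm\omega}
\newcommand{\orb}{[\bm\nu]}
\newcommand{\anu}{a_{\bm\nu}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\VarH}{\Var_{\text{2-design}}}

\begin{document}

\title{Symmetrized Fourier Coefficient Variances from Stationarity and Isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging a quantum Fourier model over a symmetry group adds up its Fourier
coefficients along frequency orbits. Wang, Lisser, Sreekumar, and Toffano
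proved that the variances add as well when the trainable layers are
independent exact 2-designs. For one encoding layer, they also bounded the
error caused by $\varepsilon$-approximate 2-designs. We give short,
self-contained proofs of both theorems, with no expansion over index paths and
no Haar integration formula. The first theorem holds because Haar random
layers absorb a translation of the input. For the second, we write a
symmetrized coefficient as the overlap of two independent, nearly isotropic
unit vectors through an orthogonal projection. One lemma and the
Cauchy--Schwarz inequality then give the original explicit bound with slightly
smaller constants. The same lemma also gives a bound for any number of
encoding layers.
\end{abstract}

\maketitle

\section{Introduction}

The output of a data re-uploading circuit is a finite Fourier series in its
input~\cite{Schuld}, which gives these circuits the name quantum Fourier
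models (QFMs). The variance of a Fourier coefficient under random
initialization measures how freely the model can use that frequency. Mhiri
\emph{et al.}~\cite{Mhiri} computed these variances for trainable layers that
form exact 2-designs, bounded them for approximate 2-designs, and showed that
they can be exponentially small in the number of qubits. Another derivation of
the exact single-layer formula appears in~\cite{Campbell}. In the related
setting of Haar random reservoirs, Xiong \emph{et al.}~\cite{Xiong} found that
distinct coefficients are uncorrelated.

Wang, Lisser, Sreekumar, and Toffano~\cite{Wang} brought this analysis to
invariant models, in which the coefficients of a frequency orbit merge into one
\textit{symmetrized coefficient}. Their main result has two parts. For exact
2-designs, the variance of a symmetrized coefficient is additive over its
orbit~\cite[Theorem~8]{Wang}. For approximate 2-designs and one encoding layer,
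it stays close to this value, with an error that grows only as the square root
of the orbit redundancy~\cite[Theorem~11]{Wang}. Their proofs, the only ones we
know of, expand each coefficient over pairs of index paths. The first applies
the Weingarten formula in every layer and follows the surviving pairings. The
second defines twelve moment arrays and controls them through seven lemmas,
which draw on Haar twirling formulas and a norm inequality for the partial
trace.

We prove both theorems at full strength without these tools. In the exact case
no moment needs to be evaluated. A translation of the input can be absorbed
into Haar random layers, so the model is a stationary random function, and its
Fourier coefficients are therefore uncorrelated. The last implication is
classical~\cite{Cramer}. The absorption of data into random layers was used by
Barthe and P\'erez-Salinas~\cite{Barthe} in their study of gradients.

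In the approximate case we first discard the identity components of the state
and the observable, which affect only the constant term of the model. What
remains of each is a vector on which the circuit acts by rotations. The design
condition makes any rotated vector nearly isotropic, so one lemma covers the
state and the observable, and their first and second moments. This passage to
the adjoint representation is familiar from the theory of barren
plateaus~\cite{Ragone,Fontana}, and our proof of isotropy is the standard Pauli
twirling argument~\cite{DiVincenzo,Dankert}. From~\cite{Mhiri,Wang} we retain
the idea of comparing each layer with its Haar average. The closing use of the
Cauchy--Schwarz inequality in the Frobenius norm is also taken
from~\cite{Wang}.

Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:variance}
states the two theorems and a by-product for deeper circuits.
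Appendices~\ref{app:exact} and~\ref{app:approx} contain the complete proofs of
the theorems, and Appendix~\ref{app:deep} proves the by-product. None of the
proofs relies on a cited result.

\section{Symmetrization Framework}
\label{sec:framework}

We work in the setting of~\cite{Wang}. A QFM on $n$ qubits has dimension
$d=2^n$, input $\x\in\mathbb R^m$, and circuit
\begin{equation}
U(\x)=W^{(L+1)}E^{(L)}(\x)W^{(L)}\cdots E^{(1)}(\x)W^{(1)}.
\end{equation}
The encoding layers satisfy
$E^{(l)}(\x)|j\rangle=e^{-i\x\cdot\bm\lambda^{(l)}_j}|j\rangle$ for fixed
vectors $\bm\lambda^{(l)}_j\in\mathbb R^m$. The trainable layers $W^{(l)}$ are
random unitaries, and all expectations are taken over them. For the initial
state $\rho=|0\rangle\langle0|$ and a Hermitian observable $\hat O$, the model
is the real function
\begin{equation}
f(\x)=\Tr\bigl[\hat O\,U(\x)\rho\,U(\x)^\dagger\bigr]
=\sum_{\w}c_{\w}e^{-i\x\cdot\w}.
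\end{equation}
Only finitely many $c_{\w}$ are nonzero. They are determined by $f$, because
distinct exponentials are linearly independent.

Let a finite group $\mathcal S$ act on $\mathbb R^m$ by orthogonal maps $V_s$.
The orbit of a frequency $\bm\nu$ and its symmetrized coefficient are
\begin{equation}
\orb=\{V_s\bm\nu:s\in\mathcal S\},\qquad
\anu=\sum_{\w\in\orb}c_{\w}.
\end{equation}
Our proofs use only that $\orb$ is a finite set. When $L=1$, we omit the layer
index and define the \textit{redundancy} of the orbit by
\begin{equation}
\label{eq:R}
R=\bigl|\{(j,j'):\bm\lambda_j-\bm\lambda_{j'}\in\orb\}\bigr|.
\end{equation}
For complex random variables we write $\Cov(a,b)=\E[ab^*]-\E[a]\E[b]^*$ and
$\Var(a)=\Cov(a,a)$.

The second-moment channel of a random unitary $W$ is
\begin{equation}
\mathcal M[X]=\E\bigl[(W\otimes W)X(W\otimes W)^\dagger\bigr],
\end{equation}
and $\mathcal H$ denotes this channel for the Haar measure. We call $W$ an
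\textit{$\varepsilon$-approximate 2-design} if
$\|\mathcal M-\mathcal H\|_\infty\le\varepsilon$, that is, if
\begin{equation}
\label{eq:design}
\|\mathcal M[X]-\mathcal H[X]\|_F\le\varepsilon\|X\|_F
\quad\text{for all }X,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. An \textit{exact 2-design} has
$\varepsilon=0$, and $\VarH$ denotes the variance when all trainable layers are
independent exact 2-designs.

By Haar invariance, $\mathcal H$ is an orthogonal projection and
$\mathcal M\mathcal H=\mathcal H$. This has two consequences. First, the
channel of $W^\dagger$ is the adjoint of $\mathcal M$, so $W^\dagger$ is an
$\varepsilon$-approximate 2-design whenever $W$ is. Second,
$\mathcal M-\mathcal H=\mathcal M(\mathrm{id}-\mathcal H)$ is a product of
contractions, so we may assume $\varepsilon\le1$.

\section{Symmetrized Coefficient Variance}
\label{sec:variance}

\subsection{Exact 2-designs}

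Translating the input by $\bm t$ multiplies $c_{\w}$ by $e^{-i\bm t\cdot\w}$.
If the distribution of the model does not change under translations, then two
coefficients that acquire different phases cannot be correlated. This is the
mechanism behind the first theorem.

\begin{theorem}[Variance under exact 2-designs]
\label{thm:exact}
Let the trainable layers be independent, and let $W^{(1)},\dots,W^{(L)}$ be
exact 2-designs. Then $\E[c_{\w}c_{\w'}^*]=\Cov(c_{\w},c_{\w'})=0$ for
$\w\ne\w'$, and every orbit satisfies
\begin{equation}
\label{eq:exact}
\Var(\anu)=\sum_{\w\in\orb}\Var(c_{\w}).
\end{equation}
\end{theorem}

Appendix~\ref{app:exact} gives the proof. The right-hand side of
Eq.~\eqref{eq:exact} is $|\orb|$ times the mean variance on the orbit, so the
theorem contains Lemma~7 and Theorem~8 of~\cite{Wang}. It places no design
condition on the last layer.

\subsection{\texorpdfstring{$\varepsilon$}{Epsilon}-approximate 2-designs}

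Put $D=d^2-1$, and let $\sigma_1,\dots,\sigma_D$ be the nonidentity Pauli
strings divided by $\sqrt d$. This orthonormal basis identifies the traceless
matrices with $\mathbb C^D$, and the Hermitian ones among them with
$\mathbb R^D$. The map $X\mapsto WXW^\dagger$ becomes a real orthogonal matrix
$T_W$, with $T_{UW}=T_UT_W$ and $T_{W^\dagger}=T_W^\top$. In these coordinates
the design condition has the following meaning.

\begin{lemma}[Approximate isotropy]
\label{lem:iso}
If $W$ is an $\varepsilon$-approximate 2-design, then for all $z\in\mathbb R^D$
and $Z\in\mathbb R^{D\times D}$,
\begin{align}
\|\E[T_Wz]\|&\le\varepsilon\|z\|,\label{eq:iso1}\\
\Bigl\|\E[T_WZT_W^\top]-\frac{\Tr Z}{D}I_D\Bigr\|_F
&\le\varepsilon\|Z\|_F.\label{eq:iso2}
\end{align}
\end{lemma}

The lemma is proved in Appendix~\ref{app:approx}. To apply it, let
$\rho_0=\rho-I/d$ and $\hat O_0=\hat O-(\Tr\hat O)I/d$, and set
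\begin{equation}
\label{eq:kappa}
\kappa=\|\rho_0\|_F^2\|\hat O_0\|_F^2
=\Bigl(1-\frac1d\Bigr)\Bigl(\|\hat O\|_F^2-\frac{(\Tr\hat O)^2}{d}\Bigr).
\end{equation}
Let $r,o\in\mathbb R^D$ be the unit vectors in the directions of $\rho_0$ and
$\hat O_0$, with $o$ an arbitrary unit vector if $\hat O_0=0$. Then
\begin{equation}
\label{eq:bloch}
f(\x)=\frac{\Tr\hat O}{d}+\sqrt\kappa\;o^\top T_{U(\x)}\,r.
\end{equation}
For $L=1$, selecting the frequencies of an orbit replaces the encoding rotation
in this formula by a projection of rank $R$. The second theorem follows from
that observation.

\begin{theorem}[Variance under approximate 2-designs]
\label{thm:approx}
Let $L=1$, and let the two trainable layers be independent
$\varepsilon$-approximate 2-designs. If $\bm0\notin\orb$, then
$\VarH(\anu)=\kappa R/D^2$ and
\begin{equation}
\label{eq:approx}
\Bigl|\Var(\anu)-\frac{\kappa R}{D^2}\Bigr|
\le\kappa\Bigl(\frac{2\varepsilon\sqrt R}{D}+\varepsilon^2+\varepsilon^4\Bigr).
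\end{equation}
\end{theorem}

This proof is also in Appendix~\ref{app:approx}. We now check that the theorem
contains the result of~\cite{Wang}. Since $\kappa\le\|\hat O\|_F^2$,
$D\ge\frac34 4^n$, and $\varepsilon\le1$, the right-hand side of
Eq.~\eqref{eq:approx} is
\begin{equation}
\mathcal O\Bigl(\varepsilon\|\hat O\|_F^2
\Bigl(\frac{\sqrt R}{4^n}+\varepsilon\Bigr)\Bigr),
\end{equation}
which is their Theorem~11. Moreover, $\kappa$ is at most
$(1-1/d)\|\hat O\|_F^2$ and at most $\|\hat O_0\|_F^2$. Adding these two bounds
gives $2\kappa d\le(2d-1)\|\hat O\|_F^2-(\Tr\hat O)^2$, so the right-hand side
of Eq.~\eqref{eq:approx} is at most
\begin{equation}
\varepsilon\sqrt R\,\frac{(2d-1)\|\hat O\|_F^2-(\Tr\hat O)^2}{d(d^2-1)}
+(\varepsilon^2+\varepsilon^4)\|\hat O\|_F^2.
\end{equation}
This is the explicit bound of their Appendix~D. For the trivial group it is
their Corollary~12, and the value $\kappa R/D^2$ agrees with~\cite{Mhiri}.

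\subsection{Several encoding layers}

The approximate setting with $L>1$ was left open in~\cite{Wang}.
Lemma~\ref{lem:iso} can be applied to each layer in turn, which gives a partial
answer. This result is not used in the two theorems above.

\begin{proposition}[Variance at any depth]
\label{prop:deep}
Let the $L+1$ trainable layers be independent $\varepsilon$-approximate
2-designs, and put
\begin{equation}
\label{eq:delta}
\delta=\frac{2\varepsilon}{\sqrt D}+\varepsilon^2
+\frac{(L-1)\varepsilon}{D}+\varepsilon^{2L+2}.
\end{equation}
Then every orbit satisfies
\begin{equation}
|\Var(\anu)-\VarH(\anu)|\le|\orb|\,\kappa\delta.
\end{equation}
\end{proposition}

See Appendix~\ref{app:deep} for the proof. For an individual coefficient and
$L\le2^n$, the bound is
$\mathcal O(\varepsilon\|\hat O\|_F^2(2^{-n}+\varepsilon))$, the worst-case
scaling found for $L=1$ in~\cite{Wang}. Unlike Theorem~\ref{thm:approx}, it
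carries a factor $|\orb|$ and does not improve when the redundancy is small.

\section{Conclusion}

The two variance theorems of~\cite{Wang} come from two invariance properties.
Stationarity in the input makes variances add over any set of frequencies.
Approximate isotropy of the rotated state and observable makes the single-layer
variance stable, and the factor $\sqrt R$ is the Frobenius norm of a projection
of rank $R$. We do not know whether the factor $|\orb|$ can be removed from
Proposition~\ref{prop:deep} for $L>1$.

\onecolumngrid
\appendix

\section{Proof for exact 2-designs}
\label{app:exact}

\begin{restate}{Theorem}{thm:exact}
If the trainable layers are independent and the first $L$ are exact 2-designs,
then $\E[c_{\w}c_{\w'}^*]=\Cov(c_{\w},c_{\w'})=0$ for $\w\ne\w'$, and
$\Var(\anu)=\sum_{\w\in\orb}\Var(c_{\w})$.
\end{restate}

\begin{proof}
The numbers $f(\x)$ and $f(\x)f(\y)$ are the expectation values of
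$\hat O\otimes I$ and $\hat O\otimes\hat O$ in the state
$U(\x)\rho U(\x)^\dagger\otimes U(\y)\rho U(\y)^\dagger$. Each layer $W^{(l)}$
enters this state through one conjugation by $W^{(l)}\otimes W^{(l)}$. By
independence, $\E f(\x)$ and $\E[f(\x)f(\y)]$ depend only on the second-moment
channels of the layers. So do their Fourier coefficients $\E c_{\w}$ and
$\E[c_{\w}c_{\w'}^*]$. We may therefore take $W^{(1)},\dots,W^{(L)}$ to be Haar
random.

Fix $\bm t\in\mathbb R^m$. Replacing $W^{(l)}$ by $E^{(l)}(\bm t)W^{(l)}$ for
all $l\le L$ preserves the joint distribution of the layers. Since
$E^{(l)}(\x)E^{(l)}(\bm t)=E^{(l)}(\x+\bm t)$, it turns $f(\x)$ into
$f(\x+\bm t)$, and thus $c_{\w}$ into $e^{-i\bm t\cdot\w}c_{\w}$. Hence
\begin{equation}
\E c_{\w}=e^{-i\bm t\cdot\w}\,\E c_{\w},\qquad
\E[c_{\w}c_{\w'}^*]=e^{-i\bm t\cdot(\w-\w')}\,\E[c_{\w}c_{\w'}^*].
\end{equation}
As $\bm t$ is arbitrary, the first moment vanishes for $\w\ne\bm0$ and the
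second for $\w\ne\w'$. Of two distinct frequencies at least one is nonzero, so
their covariance vanishes too. Variances of uncorrelated variables add.
\end{proof}

\section{Proofs for approximate 2-designs}
\label{app:approx}

\subsection{Approximate isotropy}

\begin{restate}{Lemma}{lem:iso}
An $\varepsilon$-approximate 2-design $W$ satisfies
$\|\E[T_Wz]\|\le\varepsilon\|z\|$ and
$\|\E[T_WZT_W^\top]-(\Tr Z)I_D/D\|_F\le\varepsilon\|Z\|_F$.
\end{restate}

\begin{proof}
The isometries
\begin{equation}
z\mapsto\sum_pz_p\,\sigma_p\otimes\frac{I}{\sqrt d},\qquad
Z\mapsto\sum_{p,q}Z_{pq}\,\sigma_p\otimes\sigma_q
\end{equation}
turn the maps $z\mapsto T_Wz$ and $Z\mapsto T_WZT_W^\top$ into conjugation by
$W\otimes W$. By Eq.~\eqref{eq:design}, the two expectations lie within
$\varepsilon\|z\|$ and $\varepsilon\|Z\|_F$ of their Haar values $\bar z$ and
$\bar Z$. We identify these values from their invariance: $T_U\bar z=\bar z$
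and $T_U\bar ZT_U^\top=\bar Z$ for every unitary $U$.

Every nonidentity Pauli string anticommutes with some Pauli string $U$.
Conjugation by such a $U$ for $\sigma_p$ flips the sign of the $p$-th
coordinate, so $\bar z=0$. For $p\ne q$, the product $\sigma_p\sigma_q$ is a
multiple of a nonidentity Pauli string. Conjugation by a Pauli string that
anticommutes with it flips one of $\sigma_p,\sigma_q$ and fixes the other, so
$\bar Z_{pq}=0$. Finally, all $\sigma_p$ have the same spectrum and are thus
unitarily conjugate, so the diagonal entries of $\bar Z$ are equal. Since
$\Tr\bar Z=\Tr Z$, we get $\bar Z=(\Tr Z)I_D/D$.
\end{proof}

\subsection{Variance bound}

\begin{restate}{Theorem}{thm:approx}
For $L=1$, independent $\varepsilon$-approximate 2-designs, and
$\bm0\notin\orb$, we have $\VarH(\anu)=\kappa R/D^2$ and
$|\Var(\anu)-\kappa R/D^2|\le\kappa(2\varepsilon\sqrt R/D+\varepsilon^2+\varepsilon^4)$.
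\end{restate}

\begin{proof}
The matrices $|j\rangle\langle j'|$ with $j\ne j'$ are orthonormal eigenvectors
of $T_{E(\x)}$, with eigenvalues
$e^{-i\x\cdot(\bm\lambda_j-\bm\lambda_{j'})}$. Their orthogonal complement in
$\mathbb C^D$ consists of diagonal matrices, which $T_{E(\x)}$ fixes. Let $P$
be the orthogonal projection onto the span of those $|j\rangle\langle j'|$ with
$\bm\lambda_j-\bm\lambda_{j'}\in\orb$. Since $\bm0\notin\orb$, the rank of $P$
is $R$, and Eq.~\eqref{eq:bloch} gives
\begin{equation}
\anu=\sqrt\kappa\;v^\top Pu,\qquad u=T_{W^{(1)}}r,\qquad v=T_{W^{(2)\dagger}}\,o.
\end{equation}
The real vectors $u$ and $v$ are independent, and $P=P^\dagger=P^2$. Hence
\begin{equation}
\E\anu=\sqrt\kappa\,(\E v)^\top P\,(\E u),\qquad
\E|\anu|^2=\kappa\,\E[v^\top Puu^\top Pv]=\kappa\Tr(AB),
\end{equation}
where $A=P\,\E[uu^\top]P$ and $B=P\,\E[vv^\top]P$.

Apply Lemma~\ref{lem:iso} to $W^{(1)}$ and $W^{(2)\dagger}$.
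Equation~\eqref{eq:iso1} gives $|\E\anu|^2\le\kappa\varepsilon^4$.
Equation~\eqref{eq:iso2}, with $Z=rr^\top$ and $Z=oo^\top$, shows that $A$ and
$B$ both lie within Frobenius distance $\varepsilon$ of $C=P/D$, because
multiplication by $P$ does not increase the norm. With
$\eta=\|C\|_F=\sqrt R/D$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
|\Tr(AB)-\eta^2|=\bigl|\Tr[(A-C)B]+\Tr[C(B-C)]\bigr|
\le\varepsilon(\eta+\varepsilon)+\eta\varepsilon.
\end{equation}
Thus $\Var(\anu)=\E|\anu|^2-|\E\anu|^2$ differs from $\kappa\eta^2$ by at most
$\kappa(2\varepsilon\eta+\varepsilon^2+\varepsilon^4)$. The case
$\varepsilon=0$ shows that $\VarH(\anu)=\kappa\eta^2$.
\end{proof}

\section{Proof for several encoding layers}
\label{app:deep}

\begin{restate}{Proposition}{prop:deep}
For $L+1$ independent $\varepsilon$-approximate 2-designs and $\delta$ as in
Eq.~\eqref{eq:delta}, we have $|\Var(\anu)-\VarH(\anu)|\le|\orb|\,\kappa\delta$.
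\end{restate}

\begin{proof}
Put $g(\x)=o^\top T_{U(\x)}r$, $u=T_{W^{(1)}}r$, and
$v=T_{W^{(L+1)\dagger}}\,o$. By independence and Eq.~\eqref{eq:iso1},
$|\E g(\x)|\le\varepsilon^{L+1}$, and this mean is zero for exact 2-designs.
For fixed $\x,\y$, independence also gives
\begin{equation}
\E[g(\x)g(\y)]=\Tr[B\,\Gamma(A)],\qquad A=\E[uu^\top],\qquad B=\E[vv^\top].
\end{equation}
Here $\Gamma$ is the composition, in circuit order, of the maps
$Z\mapsto T_{E^{(l)}(\x)}ZT_{E^{(l)}(\y)}^\top$ for $1\le l\le L$ and
$Z\mapsto\E[T_{W^{(l)}}ZT_{W^{(l)}}^\top]$ for $2\le l\le L$. All of these are
contractions in the Frobenius norm. Let $\Gamma_0$ be the same composition for
exact 2-designs. Exchanging the $L-1$ inner layers one at a time and using
Eq.~\eqref{eq:iso2} gives $\|\Gamma-\Gamma_0\|_\infty\le(L-1)\varepsilon$.

By Eq.~\eqref{eq:iso2} again, $A$ and $B$ lie within $\varepsilon$ of
$C=I_D/D$, whose norm is $\eta=D^{-1/2}$. Therefore
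\begin{align}
\bigl|\Tr[B\,\Gamma(A)]-\Tr[C\,\Gamma_0(C)]\bigr|
&=\bigl|\Tr[B\,\Gamma(A-C)]+\Tr[(B-C)\Gamma(C)]+\Tr[C\,(\Gamma-\Gamma_0)(C)]\bigr|
\notag\\
&\le(\eta+\varepsilon)\varepsilon+\varepsilon\eta+(L-1)\varepsilon\eta^2.
\end{align}
Together with the bound on the mean, this shows that $\Cov(f(\x),f(\y))$
differs from its exact 2-design value by at most $\kappa\delta$ for all
$\x,\y$.

This difference equals
$\sum_{\w,\w'}\Delta_{\w\w'}e^{-i\x\cdot\w+i\y\cdot\w'}$, where
$\Delta_{\w\w'}$ is $\Cov(c_{\w},c_{\w'})$ minus its exact 2-design value.
Averaging its squared modulus over $[-M,M]^{2m}$ and letting $M\to\infty$
removes the cross terms and gives
$\sum_{\w,\w'}|\Delta_{\w\w'}|^2\le\kappa^2\delta^2$. Since
$\Var(\anu)-\VarH(\anu)$ is a sum of $|\orb|^2$ of the numbers
$\Delta_{\w\w'}$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
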